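# STRIDE: Variance Reduction in Performative Prediction by Estimating the Snapshot Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

In performative prediction (PP), the deployed model moves the data distribution, so the snapshot gradient stored by a variance-reduced method becomes biased. SPRINT-SVRG bounds this bias, and its complexity bound for smooth non-convex losses grows faster than the population size $n$. We show that the bias can instead be *estimated* from anonymous independent samples, at a cost that we determine up to logarithmic factors in $n$. The resulting algorithm, STRIDE, reaches squared stationarity gap $\mathcal O(\delta+\epsilon^2)$ on an $\epsilon$-sensitive population with $\mathcal O(n+\sqrt n\log n/\delta)$ gradient evaluations. This is within a logarithm of the optimal complexity without performativity. For infinite populations with bounded gradient variance, STRIDE improves the known $\mathcal O(\delta^{-2})$ complexity to $\mathcal O(\delta^{-5/3})$ gradient evaluations, or to $\mathcal O(\delta^{-3/2})$ samples when the loss is known. All bounds are dimension-free. They require no likelihood ratios, no continuity of individual responses, and no Lipschitz continuity of the gradient in the data.

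## 1 Introduction

People react to the models that score them. Performative prediction (Perdomo et al., 2020) describes this reaction by a map from the deployed parameter $\theta\in\mathbb R^d$ to a data distribution $\mathcal D(\theta)$. For a loss $\ell$, write

$$
\mathcal J(\theta;\theta')=\mathbb E_{z\sim\mathcal D(\theta')}\ell(z;\theta),\qquad \mathcal V(\theta)=\mathcal J(\theta;\theta),\qquad F(\theta)=\nabla\mathcal J(\theta;\theta),
$$

where $\nabla$ acts on the first argument of $\mathcal J$. For non-convex losses, the usual target is the following.

**Definition 1.1** (Li and Wai, 2024). A point $\theta$ is *$\delta$-stationary performatively stable* ($\delta$-SPS) if $\|F(\theta)\|^2\le\delta$.

Xie et al. (2026) brought variance reduction to this problem. Their method, SPRINT-SVRG, stores $F(\tilde\theta)$ at a snapshot $\tilde\theta$. At a later iterate $\theta$, it draws $z\sim\mathcal D(\theta)$ and uses the direction $\nabla\ell(z;\theta)-\nabla\ell(z;\tilde\theta)+F(\tilde\theta)$. The mean of this direction is $F(\theta)-B(\tilde\theta,\theta)$, where

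$$
B(\tilde\theta,\theta)=\nabla\mathcal J(\tilde\theta;\theta)-\nabla\mathcal J(\tilde\theta;\tilde\theta). \tag{1}
$$

We call $B$ the **snapshot bias**. Their analysis absorbs it into a Lyapunov function and gives complexity $\mathcal O(n^{1+\alpha/2}/\delta)$ for $\alpha\in(0,1)$. Full-batch gradient descent already achieves $\mathcal O(n/\delta)$.

The difficulty is that worst-case bounds on $B$ reach the target accuracy after a number of steps that does not grow with $n$. An analysis that only bounds $B$ must then pay for another snapshot. This suggests a different question.

> **(Q):** Can the snapshot bias be measured for much less than the price of a new snapshot, and does this restore the benefit of variance reduction?

The obvious attempt is to observe the same individual under both models and subtract. However, Wasserstein sensitivity constrains only the population as a whole. Individuals may exchange places, so this difference can be as noisy as a raw gradient. In an infinite population, the same individual may never be seen twice. A good coupling of the two distributions exists, but the learner cannot sample from it.

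We answer (Q) affirmatively with estimators that use this coupling only in their analysis. Our contributions are as follows.

- **The cost of measuring the bias.** Let $Q$ be the distribution shift in units of the squared target error, as defined in Sec. 4. Given a census of the population at the snapshot, $\mathcal O(Q^2\log^2n)$ samples and gradients suffice, and $\Omega(Q^2)$ independent samples are necessary. Neither bound involves the gradient variance.
- **Finite populations.** We propose **s**napshot **t**racking with **r**emoval of **i**nduced **d**istribution **e**rror (STRIDE). Its amortized cost per step is $\mathcal O(\sqrt n\log n)$ at every accuracy down to the order of the usual error neighborhood.
- **Infinite populations.** When no census exists, we recover the bias from gradients at random points that are never deployed. To our knowledge, this gives the first dimension-free improvement on the $\delta^{-2}$ rate under the smoothness, Lipschitz-loss and Wasserstein assumptions of Li and Wai (2024).

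Sec. 2 discusses earlier work and Sec. 3 fixes the setting. Sec. 4 presents the algorithm, Sec. 5 analyzes it, and Sec. 6 lists open problems. Proofs are in the appendices.

## 2 Related work

**1) Finding stable solutions in PP.** Perdomo et al. (2020) and Mendler-Dünner et al. (2020) treat strongly convex losses. Anagnostides et al. (2026) prove computational hardness results, and Farina and Perdomo (2026) study how few deployments suffice for stability. The closest works are Li and Wai (2024) and Xie et al. (2026), whose bounds appear in Table 1. Our descent inequality follows Li and Wai.

**2) Variance reduction.** For a fixed distribution, SVRG costs $n^{2/3}$ per effective step (Reddi et al., 2016), and its online version has rate $\delta^{-5/3}$ (Lei et al., 2017). SPIDER improves these to $\sqrt n$ and $\delta^{-3/2}$ (Fang et al., 2018). Peng et al. (2026) show that $\sqrt n$ is optimal for individually smooth components. For policy optimization, Paczolay et al. (2026) obtain the faster rate from coupled feedback at two policies, which our model does not provide. Our dyadic schedule with normalized steps is taken from tree-based SPIDER (Arora et al., 2023; see also Asi et al., 2021). What we add to it is the estimation of (1).

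**3) Tools behind the estimators.** Leluc et al. (2023) use nearest neighbors as control variates for integration against a fixed distribution. We use the inverse-distance weights of Shepard (1968), whose logarithmic Lipschitz constant parallels the extension theorem of Johnson et al. (1986). Our infinite-population estimator combines Lindeberg's replacement argument with the averaging scheme of Blackwell (1956). Evaluating a gradient at a random point of a segment is a device from nonsmooth optimization (Zhang et al., 2020). In our case the direction of the segment is unknown.

## 3 Preliminaries

Data lie in a Borel subset $\mathcal Z$ of a Euclidean space, and each $\mathcal D(\theta)$ has a finite first moment. All norms are Euclidean, and the constants below are known to the learner.

**Assumption 3.1** (Smoothness and bounded gap). Each $\ell(z;\cdot)$ has an $L$-Lipschitz gradient on $\mathbb R^d$, and $\mathcal V(\theta_0)-\inf\mathcal V\le\Delta_0$.

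**Assumption 3.2** (Lipschitz loss and sensitivity). For all $z,z',\theta,\theta'$,

$$
|\ell(z;\theta)-\ell(z';\theta)|\le L_1\|z-z'\|,\qquad W_1(\mathcal D(\theta),\mathcal D(\theta'))\le\epsilon\|\theta-\theta'\|.
$$

We consider two settings.

- **Finite population.** As in Xie et al. (2026), $\mathcal D(\theta)$ is uniform on a multiset of $n$ responses. A *census* returns this multiset and counts as $n$ draws. No variance bound is assumed.
- **Infinite population.** The distributions are arbitrary, subject to $\mathbb E_{z\sim\mathcal D(\theta')}\|\nabla\ell(z;\theta)-\nabla\mathcal J(\theta;\theta')\|^2\le\sigma_0^2$ for all $\theta,\theta'$.

In both settings, a *draw* returns an independent sample from the deployed distribution, with no identity attached. The *sample complexity* counts draws. The *incremental first-order oracle (IFO) complexity* counts draws together with evaluations of $\nabla\ell(z;\theta)$ at observed points $z$.

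For $0<\delta\le L\Delta_0$, put

$$
\rho=L_1\epsilon/\sqrt\delta,\qquad N=\max\{1,\sigma_0^2/\delta\}.
$$

The guarantees of Li and Wai and of Xie et al. both contain an error neighborhood of order at least $L_1^2\epsilon^2$. We therefore compare the costs of reaching $\mathbb E\|F\|^2=\mathcal O(\delta+L_1^2\epsilon^2)$. For this purpose one may replace $\delta$ by $\max\{\delta,L_1^2\epsilon^2\}$, so that $\rho\le1$.

| Method | Finite population | Infinite population |
|---|---|---|
| Li and Wai (2024), Thm. 1, with full batches or minibatches | $n$ | $N$ |
| SPRINT-SVRG (dependence on $n$ only) | $n^{1+\alpha/2}$ | none proved |
| **STRIDE, IFO complexity** | $\sqrt n\,(1+\rho\log n)$ | $\sqrt N+\rho N^{2/3}$ |
| **STRIDE, sample complexity with a known loss** | $\sqrt n$ | $\sqrt N$ |
| SPIDER without performativity | $\sqrt n$ | $\sqrt N$ |

*Table 1: The factor multiplying $L\Delta_0/\delta$ when $\rho\le1$, omitting the first snapshot.*

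## 4 The proposed STRIDE algorithm

Fix $\tilde\theta$ and $\theta$, and write

$$
\mu=\mathcal D(\tilde\theta),\quad \nu=\mathcal D(\theta),\quad f(z)=\nabla\ell(z;\tilde\theta),\quad c(z,z')=8LL_1\|z-z'\|.
$$

Then $B=\mathbb E_\nu f-\mathbb E_\mu f$. A *bias estimator* receives a tolerance $a>0$ and a bound $w\ge8LL_1\epsilon\|\theta-\tilde\theta\|$. It must return $\hat B$ with

$$
\mathbb E\|\hat B-B\|^2\le a^2. \tag{2}
$$

Put $Q=w/a^2$. If $Q\le1$, each of the three estimators below returns zero at no cost.

**MATCH (finite populations).** Let $\bar z_1,\dots,\bar z_n$ be a census whose empirical distribution is within $W_1$-distance $\bar w/(8LL_1)$ of both $\mu$ and $\nu$. Set

$$
p=\log_2(2n),\qquad \tau=200p^2w^2/a^2,\qquad k=\lceil8(\tau+\bar w)/a^2\rceil.
$$

For a draw $z$, choose a census index $I$ with probabilities

$$
\pi_i(z)\propto\big(\tau+c(z,\bar z_i)\big)^{-p}
$$

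and form the residual $f(z)-f(\bar z_I)$. Return the average residual of $k$ draws from $\nu$ minus that of $k$ draws from $\mu$.

The matching is blurred on purpose. Exact nearest-neighbor matching would give zero residuals when people move between existing census points, and would miss that bias entirely.

**EXTEND (known loss).** Set $\tau=2w^2/a^2$ and $k=\lceil32Q^2\rceil$. Choose a map $\phi$ such that, for all $z,z'\in\mathcal Z$,

$$
\|\phi(z)-\phi(z')\|\le c(z,z')/\sqrt\tau,\qquad \|f(z)-\phi(z)\|\le2\sqrt\tau. \tag{3}
$$

Such a map exists (App. B). Proceed as in MATCH, with residual $f(z)-\phi(z)$.

**PROBE (infinite populations).** Set $k=\lceil64Q^2+2\sqrt Q\,\sigma_0/a\rceil$, $R=\lceil6Q\rceil$ and $b_0=0$. For $q=1,\dots,R$, use fresh randomness to do the following.

1. Choose $s$ uniformly from $\{0,\dots,k-1\}$. With independent $z_i'\sim\nu$ and $z_i,z_i''\sim\mu$, form
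$$
y=\frac{Q}{Lk}\Big[\sum_{i=1}^{s}\big(f(z_i')-b_{q-1}\big)+\sum_{i=s+1}^{k}f(z_i)-\sum_{i=1}^{k}f(z_i'')\Big]. \tag{4}
$$
2. Let $u_q$ be the average of $\nabla\ell(z;\tilde\theta)-\nabla\ell(z;\tilde\theta+y)$ over $k$ new draws from $\nu$, minus its average over $k$ new draws from $\mu$.
3. Let $b_q$ be the projection of $(1-1/q)b_{q-1}+u_q/q$ onto the ball $\{b:\|b\|^2\le w\}$.

Return $b_R$. Given $s$, the mean of $y$ is $\frac{Qs}{Lk}(B-b_{q-1})$. Mixing old and new samples thus moves the probe along the current estimation error, although that error is unknown.

**Algorithm 1 (STRIDE).** The inputs are $\theta_0$, $\delta$, a bias estimator, and an epoch length $m$ that is a power of two. Set

$$
h=\frac{\sqrt\delta}{2L},\qquad T=2\Big\lceil\frac{4L\Delta_0}{\delta}\Big\rceil,\qquad a_j=\frac{\sqrt\delta}{1000}\max\Big\{2^{-j},\frac{2^j}{m}\Big\}^{1/16}.
$$

For $t=0,\dots,T-1$, deploy $\theta_t$ and proceed as follows.

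1. If $m$ divides $t$, take a snapshot. Let $G_t$ be the average of $\nabla\ell(z;\theta_t)$ over a census, or over $\lceil100N\rceil$ draws if the population is infinite.
2. Otherwise, let $2^j$ be the largest power of two dividing $t$. Call $j$ the *level* of $t$ and $t'=t-2^j$ its *parent*.
   - Let $A_t$ be the average of $\nabla\ell(z;\theta_t)-\nabla\ell(z;\theta_{t'})$ over $\lceil(2^jLh/a_j)^2\rceil$ draws from $\mathcal D(\theta_t)$.
   - Compute an estimate $\hat B_t$ of $B(\theta_{t'},\theta_t)$ with $a=a_j$ and $w=4\rho\delta\,2^j$. MATCH uses the latest census and $\bar w=4\rho\delta m$.
   - Set $G_t=G_{t'}+A_t+\hat B_t$.
3. Set $\theta_{t+1}=\theta_t-hG_t/\|G_t\|$, with no move if $G_t=0$.

Output $\hat\theta=\theta_{\hat t}$, where $\hat t$ is uniform among the $T/2$ indices with the smallest $\|G_t\|$.

The maximum number of draws that step $t$ needs from $\mathcal D(\theta_{t'})$ is known in advance. These draws are collected at time $t'$ and left unused until time $t$, so no old model is redeployed.

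## 5 Convergence analysis of STRIDE

**Assumptions.** Assumptions 3.1 and 3.2 hold throughout. Xie et al. (2026) also assume that $\nabla\ell$ is Lipschitz in $z$, which we do not need.

**Overview of the proof.** We first show that the bias is the gradient of a uniformly small function. We then bound the cost of each estimator. Finally, we add up errors and costs along the dyadic schedule.

**Step 1: Identify the structure of the bias.** Define

$$
g(y)=\mathcal J(\tilde\theta+y;\theta)-\mathcal J(\tilde\theta+y;\tilde\theta).
$$

**Lemma 5.1.** *We have $\|f(z)-f(z')\|^2\le c(z,z')$. The function $g$ is $2L$-smooth, $\nabla g(0)=B$, and for every $y$,*

$$
|g(y)|\le w/(8L),\qquad \|\nabla g(y)\|^2\le w.
$$

In particular, returning zero satisfies (2) when $Q\le1$.

**Step 2: Bound the cost of estimating the bias.** A Hölder function splits into a Lipschitz part and a small residual. The mean of the Lipschitz part barely changes under a Wasserstein shift, and the residual is cheap to sample.

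**Lemma 5.2.** *EXTEND satisfies (2) with $\mathcal O(Q^2)$ draws. MATCH satisfies (2) with IFO cost $\mathcal O(Q^2\log^2(2n)+\bar w/a^2)$.*

If the census was taken at $\tilde\theta$, we may set $\bar w=w$, and MATCH costs $\mathcal O(Q^2\log^2(2n))$. The quadratic dependence on $Q$ cannot be improved.

**Proposition 5.3.** *Let $L,L_1,\epsilon,a>0$, let $n$ be even, and let $130\le Q\le n$. There are two populations of size $n$ satisfying our assumptions, with the same $\ell$ and $\mu$, such that any estimator satisfying (2) on both from $k$ independent draws of $\nu$ has $k\ge Q^2/33800$.*

In an infinite population, a sample may be far from every earlier sample, so matching is unavailable. PROBE uses the boundedness of $g$ instead: its average slope along a long segment must be small.

**Lemma 5.4.** *PROBE satisfies (2) with IFO cost $\mathcal O(Q^3+Q^{3/2}\sigma_0/a)$.*

This cost is linear in $\sigma_0/a$, whereas a new snapshot of accuracy $a$ costs $\sigma_0^2/a^2$.

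**Step 3: Establish convergence.**

**Theorem 5.5.** *With any bias estimator satisfying (2) and any power of two $m$, STRIDE returns a point with*

$$
\mathbb E\|\nabla\mathcal J(\hat\theta;\hat\theta)\|^2\le\big(\sqrt\delta+L_1\epsilon\big)^2.
$$

**IFO complexity.** Estimating the bias across $2^j$ steps costs roughly $4^j$, and this is done at most once per $2^j$ steps. The amortized cost is therefore roughly $m+n/m$, as in ordinary SPIDER. All implied constants below are absolute, and App. F specifies $m$.

**Corollary 5.6.** *For a finite population, STRIDE with MATCH attains the guarantee of Theorem 5.5 with IFO complexity*

$$
\mathcal O\Big(n+\sqrt n\,\big(1+\rho\log(2n)\big)\frac{L\Delta_0}{\delta}\Big).
$$

For comparison, consider ordinary averages of $n$ $L$-smooth functions with initial gap $\Delta_0$, where $n$ and $L\Delta_0/\delta$ exceed absolute constants. Peng et al. (2026, Thm. 3.1) show that every randomized IFO algorithm needs $\Omega(n+\sqrt nL\Delta_0/\delta)$ calls in the worst case to reach squared gradient norm $\delta$ with sufficiently large constant probability. For $\delta\ge L_1^2\epsilon^2$, performativity thus costs at most a logarithmic factor over the static optimum. For $\rho\le1/\log(2n)$, it costs at most a constant factor.

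**Extension to infinite populations.** Xie et al. (2026) suggest, without proof, that minibatch snapshots give SVRG-type rates. With the bias estimated, we obtain such a rate.

**Corollary 5.7.** *For an infinite population, STRIDE with PROBE attains the guarantee of Theorem 5.5 with IFO complexity*

$$
\mathcal O\Big(N+\big(\sqrt N+\rho N^{2/3}\big)\frac{L\Delta_0}{\delta}\Big).
$$

*If the loss is known, STRIDE with EXTEND attains it with sample complexity*

$$
\mathcal O\Big(M+\sqrt M\,(1+\rho)\frac{L\Delta_0}{\delta}\Big),
$$

*where $M=N$ for an infinite population and $M=n$ for a finite one.*

For $L_1^2\epsilon^2\le\delta\le\sigma_0^2$, the infinite-population costs after the first snapshot are $\mathcal O(\sigma_0^{4/3}L\Delta_0\delta^{-5/3})$ and $\mathcal O(\sigma_0L\Delta_0\delta^{-3/2})$, respectively. The earlier bound is $\mathcal O(\sigma_0^2L\Delta_0\delta^{-2})$.

## 6 Conclusion and future work

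The snapshot bias can be measured without following individuals, and doing so makes variance reduction effective in non-convex PP.

Our results concern oracle and sample complexity, and we report no experiments. PROBE uses $\mathcal O(d)$ arithmetic per oracle call. A direct implementation of MATCH computes $n$ distances per draw, and we claim no efficient implementation of EXTEND. We do not know whether the logarithm in Corollary 5.6 is necessary, or whether the exponent $2/3$ in Corollary 5.7 can be lowered to $1/2$.

## Appendix A: Proof of Lemma 5.1

We use Landau's interpolation inequality. If $\psi$ is $2L$-smooth and $|\psi|\le C$, a gradient step of size $1/(2L)$ from $x$ gives

$$
-C\le\psi(x)-\|\nabla\psi(x)\|^2/(4L).
$$

Hence $\|\nabla\psi(x)\|^2\le8LC$.

Taking $\psi=\ell(z;\cdot)-\ell(z';\cdot)$ and $C=L_1\|z-z'\|$ proves the first claim. Under an optimal coupling $(z,z')$ of $\mu$ and $\nu$, Assumption 3.2 gives

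$$
\mathbb E\,c(z,z')\le w. \tag{5}
$$

Therefore $|g|\le L_1\mathbb E\|z-z'\|\le w/(8L)$. As a difference of two $L$-smooth functions, $g$ is $2L$-smooth, and taking $\psi=g$ bounds its gradient. The identity $\nabla g(0)=B$ is (1). ∎

## Appendix B: Proof of Lemma 5.2

Assume $Q>1$.

**EXTEND.** Take a maximal subset of $\mathcal Z$ whose pairwise $c$-distances are at least $\tau$. On this subset, Lemma 5.1 gives $\|f(z)-f(z')\|\le c(z,z')/\sqrt\tau$.

Kirszbraun's theorem (1934) states that a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant. Let $\phi$ be such an extension. By maximality, every $z\in\mathcal Z$ is within $c$-distance $\tau$ of the subset. Thus $\|f(z)-\phi(z)\|\le\sqrt\tau+\tau/\sqrt\tau$, which proves (3).

We have $B-\mathbb E\hat B=\mathbb E_\nu\phi-\mathbb E_\mu\phi$. By (3) and (5), its squared norm is at most $w^2/\tau=a^2/2$. The variance of $\hat B$ is at most $8\tau/k\le a^2/2$. This proves (2) with $2k$ draws.

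**MATCH.** Define

$$
x_i(z)=\tau+c(z,\bar z_i),\qquad X(z)=\min_ix_i(z),\qquad \phi(z)=\sum_i\pi_i(z)f(\bar z_i).
$$

By Lemma 5.1 and Jensen's inequality,

$$
\sum_i\pi_i\|f(z)-f(\bar z_i)\|^2\le\sum_i\pi_ix_i\le\Big(\sum_i\pi_ix_i^p\Big)^{1/p}=\Big(\frac n{\sum_ix_i^{-p}}\Big)^{1/p}\le n^{1/p}X\le2X. \tag{6}
$$

We next show that $\phi$ is Lipschitz. Fix $z,z'$, write $c=c(z,z')$, and use primes for quantities at $z'$. By symmetry, assume $X\le X'$. The triangle inequality gives $|x_i-x_i'|\le c$, and so $X'\le X+c$.

Both $x_i/x_i'$ and $x_i'/x_i$ are at most $1+c/X$. Hence both $\pi_i/\pi_i'$ and $\pi_i'/\pi_i$ are at least $(1+c/X)^{-2p}\ge1-2pc/X$. With $\lambda=\min\{1,2pc/X\}$, it follows that

$$
|\pi_i-\pi_i'|\le\lambda(\pi_i+\pi_i').
$$

Now write $\phi(z)-\phi(z')=\sum_i(\pi_i-\pi_i')(f(\bar z_i)-f(z))$. Applying (6) at both points, together with $\|f(z)-f(z')\|\le\sqrt c$, gives

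$$
\|\phi(z)-\phi(z')\|\le\lambda\big(\sqrt{2X}+\sqrt{2X'}+\sqrt c\big)\le2\sqrt2\,\lambda\sqrt X+(1+\sqrt2)\lambda\sqrt c.
$$

Use $\lambda\le2pc/X$ in the first term and $\lambda\le\sqrt{2pc/X}$ in the second. Since $p\ge1$ and $X\ge\tau$,

$$
\|\phi(z)-\phi(z')\|\le10p\,c(z,z')/\sqrt\tau.
$$

Again $B-\mathbb E\hat B=\mathbb E_\nu\phi-\mathbb E_\mu\phi$. By (5), its squared norm is at most $100p^2w^2/\tau=a^2/2$.

Coupling either $\mu$ or $\nu$ with the census shows that $\mathbb EX(z)\le\tau+\bar w$. By (6), the variance of $\hat B$ is at most $4(\tau+\bar w)/k\le a^2/2$. This proves (2). The estimator uses $2k$ draws and $4k$ gradients, where $k=\mathcal O(p^2Q^2+\bar w/a^2)$. ∎

## Appendix C: Proof of Proposition 5.3

Put $w=Qa^2$ and $\kappa=\lceil64n/Q\rceil/n$, so that $64/Q\le\kappa\le65/Q\le1/2$. Take $d=1$ and

$$
\Lambda=\frac w{16LL_1\kappa},\quad \omega=\sqrt{\frac L{L_1\Lambda}},\quad \mathcal Z=[-\Lambda,\Lambda],\quad \ell(z;x)=L_1z\sin(\omega x).
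$$

This loss is bounded, $L$-smooth in $x$, and $L_1$-Lipschitz in $z$. Let $\tilde\theta=0$ and $\theta=w/(8LL_1\epsilon)$. Under $\mu$, half the population is at each of $\pm\Lambda$.

In the first population nobody moves, so $B=0$. In the second, $\kappa n$ people move linearly from $-\Lambda$ to $\Lambda$ as the deployed parameter runs from $0$ to $\theta$, and stay put outside that interval. The sensitivity is $2\kappa\Lambda/\theta=\epsilon$, and

$$
B^2=(2\kappa\Lambda L_1\omega)^2=\kappa w/4\ge16a^2.
$$

By (2) and Markov's inequality, the event $\{|\hat B|<2a\}$ has probability at least $3/4$ for the first population and at most $1/4$ for the second. Pinsker's inequality then forces a Kullback–Leibler divergence of at least $1/2$ between the laws of the $k$ draws. The divergence of one draw under the second population from one under the first is at most the $\chi^2$-divergence, which equals $4\kappa^2$. Hence $k\ge1/(8\kappa^2)\ge Q^2/33800$. ∎

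## Appendix D: Proof of Lemma 5.4

Assume $Q>1$. Condition on the rounds before $q$, and put $r=B-b_{q-1}$. Both $B$ and $b_{q-1}$ have squared norm at most $w$, so $\|r\|^2\le4w$.

**The slope along the error.** For the analysis only, let $(z_i,z_i')$, $i\le k$, be independent copies of an optimal coupling of $\mu$ and $\nu$, independent of the $z_i''$. Define $y_0,\dots,y_k$ by (4) with $s=0,\dots,k$. Each $y_s$ uses exactly one member of each pair, so it has the law of the algorithm's probe given $s$.

Let $\beta=Q/(Lk)$ and $\zeta_i=f(z_i')-f(z_i)-B$. The $\zeta_i$ are independent and centered, and $\mathbb E\|\zeta_i\|^2\le w$ by Lemma 5.1 and (5). Since $y_{s+1}-y_s=\beta(r+\zeta_{s+1})$, smoothness gives

$$
g(y_{s+1})-g(y_s)\ge\beta\langle\nabla g(y_s),r+\zeta_{s+1}\rangle-L\beta^2\|r+\zeta_{s+1}\|^2. \tag{7}
$$

The vector $y_s$ is a symmetric function of the pairs indexed by $s+1,\dots,k$. Therefore

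$$
\big|\mathbb E\langle\nabla g(y_s),\zeta_{s+1}\rangle\big|=\Big|\mathbb E\Big\langle\nabla g(y_s),\frac1{k-s}\sum_{i>s}\zeta_i\Big\rangle\Big|\le\frac w{\sqrt{k-s}},
$$

where we used $\|\nabla g\|^2\le w$. These bounds sum to at most $2w\sqrt k$ over $s<k$.

Sum (7) over $s<k$, take expectations, and divide by $\beta k=Q/L$. Using $g(y_k)-g(y_0)\le w/(4L)$, $\mathbb E\|r+\zeta_i\|^2\le5w$ and $k\ge64Q^2$, we obtain

$$
\mathbb E\langle\nabla g(y),r\rangle\le\frac w{4Q}+\frac{2w}{\sqrt k}+\frac{5Qw}k\le\frac{37}{64}a^2. \tag{8}
$$

**The second moment.** Given $s$, the probe has mean $\beta sr$ and variance at most $2k\beta^2\sigma_0^2$. Thus

$$
L^2\mathbb E\|y\|^2\le Q^2(4w+2\sigma_0^2/k).
$$

Given $y$, the vector $B-u_q$ has mean $\nabla g(y)$ and variance at most $2L^2\|y\|^2/k$. By the choice of $k$,

$$
\mathbb E\|B-u_q\|^2\le w+\frac{8Q^2w}k+\frac{4Q^2\sigma_0^2}{k^2}\le\frac{17}8w. \tag{9}
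$$

**Averaging.** Let $r_q=B-b_q$. Projection onto a ball containing $B$ does not increase the distance to $B$, so $q\|r_q\|\le\|(q-1)r_{q-1}+B-u_q\|$. Squaring and applying (8) and (9) gives

$$
q^2\mathbb E\|r_q\|^2\le(q-1)^2\mathbb E\|r_{q-1}\|^2+2(q-1)\frac{37}{64}a^2+\frac{17}8w.
$$

Summing over $q\le R$ and using $R\ge6Q$,

$$
\mathbb E\|r_R\|^2\le\frac{37}{64}a^2+\frac{17w}{8R}\le\Big(\frac{37}{64}+\frac{17}{48}\Big)a^2<a^2.
$$

The total cost is $\mathcal O(kR)=\mathcal O(Q^3+Q^{3/2}\sigma_0/a)$. ∎

## Appendix E: Proof of Theorem 5.5

Write $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$ and $e_t=\|G_t-F(\theta_t)\|$.

**Estimation error.** Let $t$ have level $j$ and parent $t'$. Then $\|\theta_t-\theta_{t'}\|\le2^jh$, and both iterates are within $mh$ of the latest snapshot point. Since $8LL_1\epsilon h=4\rho\delta$, the bounds $w$ and $\bar w$ in Algorithm 1 are valid.

The draws set aside for step $t$ have not influenced the trajectory. Conditionally on everything used before step $t$, they are therefore independent samples from $\mathcal D(\theta_{t'})$. In the identity

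$$
F(\theta_t)-F(\theta_{t'})=\big[\nabla\mathcal J(\theta_t;\theta_t)-\nabla\mathcal J(\theta_{t'};\theta_t)\big]+B(\theta_{t'},\theta_t),
$$

$A_t$ estimates the bracket with mean squared error at most $a_j^2$, because its summands have norm at most $2^jLh$. By (2), $\hat B_t$ estimates the last term with the same accuracy. Hence $\|e_t\|_{L^2}\le\|e_{t'}\|_{L^2}+2a_j$.

Levels strictly increase along the chain of parents, which ends at a snapshot with error at most $\sqrt\delta/10$. Also,

$$
\sum_ja_j\le\frac{\sqrt\delta}{1000}\cdot\frac2{1-2^{-1/16}}\le\frac{\sqrt\delta}{20}.
$$

Thus $\|e_t\|_{L^2}\le\sqrt\delta/5$ for every $t$.

**Descent.** Assumption 3.2 gives $\mathcal V(\theta_{t+1})\le\mathcal J(\theta_{t+1};\theta_t)+L_1\epsilon h$. By smoothness,

$$
\mathcal V(\theta_{t+1})\le\mathcal V(\theta_t)-h\|G_t\|+he_t+Lh^2/2+L_1\epsilon h,
$$

which also holds when $G_t=0$. Let $\bar G=\frac1T\sum_{t<T}\|G_t\|$. Telescoping yields

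$$
\bar G\le\frac{\Delta_0}{hT}+\frac{Lh}2+L_1\epsilon+\frac1T\sum_{t<T}e_t.
$$

The first two terms are each at most $\sqrt\delta/4$, so $\|\bar G\|_{L^2}\le L_1\epsilon+0.7\sqrt\delta$.

**Output.** Let $x$ be the mean and $x^*$ the maximum of the $T/2$ smallest values of $\|G_t\|$. Their mean square is at most

$$
xx^*\le\big((x+x^*)/2\big)^2\le\bar G^2.
$$

Moreover, $\mathbb Ee_{\hat t}^2\le\frac2T\sum_{t<T}\mathbb Ee_t^2\le2\delta/25$. Therefore

$$
\|F(\hat\theta)\|_{L^2}\le L_1\epsilon+\big(0.7+\sqrt2/5\big)\sqrt\delta\le L_1\epsilon+\sqrt\delta.\qquad∎
$$

## Appendix F: Proof of Corollaries 5.6 and 5.7

Let $M=n$ or $M=N$ according to the setting, and define

$$
K=\begin{cases}\sqrt n\,(1+\rho p)&\text{for MATCH},\\ \sqrt M\,(1+\rho)&\text{for EXTEND},\\ \sqrt N+\rho N^{2/3}&\text{for PROBE}.\end{cases}
$$

Choose $m$ to be the largest power of two not exceeding $\max\{1,M/K\}$. Since $T=\mathcal O(L\Delta_0/\delta)$, it suffices to bound the total cost by $\mathcal O(M+TK)$.

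We have $M/m\le2K$, so the snapshots cost $\mathcal O(M+TK)$. If $m=1$, there are no other costs. Otherwise $m\le M/K$.

For a level $j$, put $\xi_j=2^j/m$ and $Q_j=4\rho\delta\,2^j/a_j^2$. The definition of $a_j$ gives

$$
\delta/a_j^2=\mathcal O\big(\min\{2^{j/8},\xi_j^{-1/8}\}\big),\qquad Q_j=\mathcal O\big(\rho m\xi_j^{7/8}\big).
$$

At most $T/2^j$ steps have level $j$. Dividing each term of the cost of such a step by $2^j$ gives the following bounds.

| Cost term | Order after division by $2^j$ |
|---|---|
| Computing $A_t$ | $m\,\xi_j^{7/8}$ |
| $Q_j^2$ | $\rho^2m\,\xi_j^{3/4}$ |
| $\bar w/a_j^2$ | $\rho m\,2^{-7j/8}$ |
| $Q_j^3$ | $\rho^3m^2\,\xi_j^{13/8}$ |
| $Q_j^{3/2}\sigma_0/a_j$ | $\rho^{3/2}\sqrt{mN}\,\xi_j^{1/4}$ |

Each row sums geometrically over $0\le j<\log_2m$. By Lemmas 5.2 and 5.4, the amortized cost per step is as follows.

- For MATCH, it is $\mathcal O(m(1+\rho p)^2)=\mathcal O(K)$.
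- For EXTEND, it is $\mathcal O(m(1+\rho)^2)=\mathcal O(K)$ draws.
- For PROBE, it is $\mathcal O(m+\rho^3m^2+\rho^{3/2}\sqrt{mN})$. This is $\mathcal O(K)$ because $m\le\sqrt N$ and $\rho m\le N^{1/3}$.

In each case the total is $\mathcal O(M+TK)$. ∎
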